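\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Vs}{\mathbb{V}^{\mathrm{st}}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Dynamic control of return and commute times]{Dynamic control of return and commute times for a reversible Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We control a reversible Markov chain on a finite graph by choosing the conductances at each vertex, possibly zero, when that vertex is first visited. Hern\'andez-Hern\'andez and Jacka studied such controls for a diffusion on an interval and left the network case open. For every graph, stationary distribution and running cost, we find the optimal cost of an excursion from the starting vertex. The answer is given by certain trees of self-avoiding paths. In particular, the largest factor by which the mean occupation of a vertex can exceed Kac's formula is an explicit count of paths, equal to $2^{n-2}$ on the complete graph with $n$ vertices.

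We deduce that minimising the expected commute time, with some conductances prescribed, is PSPACE-hard. Without constraints, dynamic control improves on the static commute time by at most a factor of order $\log(2N^*d)$, where $d$ is the distance between the endpoints and $N^*$ is the larger of their two path counts. This order is attained on suitable graphs. With constraints, the improvement can be exponential in $n$.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that $G=(V,E)$ is a finite connected simple graph with $n\ge2$ vertices, and that $X$ is a Markov chain, started at $a\in V$, which steps from $x$ to $y$ with probability proportional to a symmetric conductance $c(x,y)$. Write $T_x$ for the hitting time of $x$. The return time, and the commute time between $a$ and another vertex $b$, are
\[
T_a^+:=\inf\{t\ge1:X_t=a\},\qquad \s:=\inf\{t>T_b:X_t=a\}.
\]
If $X$ is irreducible with stationary distribution $\pi$, then $\E\s$ is given by the commute time identity \cite{CRRST}, and Kac's formula states that
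\begin{equation}\label{kac}
\E\sum_{t<T_a^+}f(X_t)=\frac1{\pi(a)}\sum_{v}\pi(v)f(v).
\end{equation}

Now let a controller watch $X$ and choose the conductances at each vertex when $X$ first gets there, with no later revision. We consider two problems.

\begin{prob}\label{P1}
Minimise $\E\s$, possibly under constraints on the conductances.
\end{prob}

\begin{prob}\label{P2}
Given $\pi$ and a real function $f$, minimise $\E\sum_{t<T_a^+}f(X_t)$, keeping every transition matrix reversible with respect to $\pi$.
\end{prob}

Jacka and Hern\'andez-Hern\'andez \cite{JH}, prompted by simulated tempering, introduced Problem \ref{P1} for diffusions and birth and death chains. They showed that a dynamic controller gains nothing when the process starts at an endpoint. In \cite{HJ} they treated a diffusion started in the interior, where there is a gain, and proposed the network problem.

The controlled chain is an adaptive random walk in a changing environment. Amir, Benjamini, Gurel-Gurevich and Kozma \cite{ABGK} proved that on a tree such a walk is recurrent if its conductances increase and are bounded by a recurrent network. They also showed that this fails on $\mathbb Z^2$; see \cite{DHS} for related examples. Li and Park \cite{LP} recently proved the statement on all graphs for \emph{non-adaptive} conductances. We know of no earlier sharp measure of what adaptation can achieve on a general graph with cycles.

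Our main result, Theorem \ref{main}, solves Problem \ref{P2} on every finite graph. Zero conductances are allowed, and the optimum is approached by explicit policies. The mean occupation measures that can be achieved fill out a polytope, up to closure and randomisation, and each vertex of the polytope counts the paths in a tree of self-avoiding paths. In particular, the mean time spent at $b$ during an excursion can be raised to $N(a,b)$ times its value in \eqref{kac}, and no further, where $N(a,b)$ is an integer defined in Section 3. It equals $1$ on a tree and $2^{n-2}$ on the complete graph. Between original vertices of a graph in which every edge has been subdivided, it is the number of self-avoiding paths. The bound holds for every adaptive walk whose edge conductances never decrease, which includes edge-reinforced walks.

We do not obtain a general formula for Problem \ref{P1}, but the same integer governs it in three ways.
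\begin{itemize}
\item If an arbitrary graph is placed, by a weak link, in parallel with a slow route, then its path count gives the optimal commute time to first order (Theorem \ref{weak}). It follows that Problem \ref{P1} is PSPACE-hard, even with only four conductances prescribed (Theorem \ref{hard}).
\item Without constraints, the static optimum is at most $\log(64N^*d^4)$ times the dynamic one. Here $d$ is the distance from $a$ to $b$ and $N^*=\max(N(a,b),N(b,a))$.
\item Under any constraints which keep the stationary mass of $a$ at least $\alpha$, the static optimum is at most $N(a,b)/\alpha$ times the dynamic one.
\end{itemize}
The last two bounds are Theorem \ref{gain}. Theorem \ref{sharp} gives graphs which attain the first up to a constant, and constrained networks on which the ratio is exponential in $n$.

Several ingredients have a history. Trees of self-avoiding paths appear in \cite{God}, and with an ordering of neighbours in \cite{Wei}. Our induction follows the loop-erasure of the walk, which for a fixed chain is the derived chain of \cite{QQ}. Sums over paths are used for linearly reinforced walks in \cite{ACK}. Rounding by exponential clocks is taken from \cite{BNS}. Lemma \ref{carne} adapts the forward--backward proof of Carne's bound in \cite{Pey}, and the sum over reversed trajectories used there is the efficacy of feedback of \cite{SU}. The encoding of quantified formulae as control problems goes back to \cite{Pap}.

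Section 2 sets up the model. In Section 3 we construct a family of policies and calculate their payoffs, and in Section 4 we prove that they cannot be improved. Section 5 treats the commute time, and we close with some open problems.

\section{The model and some notation}

\subsection{The model}
A \emph{network} is a symmetric function $c:V\times V\to[0,\infty)$ such that $c(x,y)=0$ unless $x=y$ or $xy\in E$. The loop $c(x,x)$ allows the chain to hold at $x$. Set
\[
c(x):=\sum_yc(x,y),\qquad m(c):=\sum_xc(x),
\]
and denote effective resistance by $R=R_c$.

We use the following facts about the chain in a fixed network (see \cite[Chapter 2]{LyP}). Let $x$ and $y$ lie in one component. Started from $x$, let $g_y(x,z)$ be the mean number of visits to $z$ before $T_y$, divided by $c(z)$. Then
\begin{equation}\label{green}
g_y(x,x)=R(x,y),\qquad g_y(x,z)\le\min\big(R(x,y),R(z,y)\big).
\end{equation}
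Consequently, summing over that component,
\begin{equation}\label{hit}
\E_xT_y\le m(c)R(x,y)\qquad\text{and}\qquad \E_xT_y\le\sum_zc(z)R(z,y).
\end{equation}
The mean commute time between $x$ and $y$ is $R(x,y)$ times the sum of $c(z)$ over the component.

\subsection{The control setting}
A \emph{policy} started at $a$ assigns a network $c_\gamma$ to each trajectory $\gamma=(x_0,\dots,x_t)$ with $x_0=a$, in such a way that $c_\gamma(x_t)>0$. Write $c_t$ for $c_{(X_0,\dots,X_t)}$. The controlled chain satisfies
\[
\P(X_{t+1}=y\mid X_0,\dots,X_t)=\frac{c_t(X_t,y)}{c_t(X_t)}.
\]
Only trajectories of positive probability will be considered.

\begin{defn}
A policy is a \emph{first-visit policy} if $c_u(X_t,y)=c_t(X_t,y)$ for all $u\ge t$ and all $y$. It is \emph{monotone} if $c_u(X_t,y)\ge c_t(X_t,y)$ for all $u\ge t$ and all $y\ne X_t$. Given a positive probability vector $\pi$, it is a \emph{$\pi$-policy} if $c_t(x)=\pi(x)$ for all $x$ and $t$.
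\end{defn}

First-visit policies are monotone. So are edge-reinforced walks with non-decreasing weights, and so are adaptive samplers whose $\pi$-reversible kernels increase in the Peskun order. Conditioning a policy on an initial trajectory gives a policy of the same kind, started at the last vertex of that trajectory. Our bounds extend to policies drawn at random, by conditioning on the draw.

To describe a first-visit policy we say how it fixes conductances. Those not yet fixed are called \emph{undecided}, and edges have the provisional value $0$ while undecided.

The \emph{local time} up to a stopping time $\tau$ is the vector $L_\tau$ given by
\[
L_\tau(v):=\sum_{t<\tau}\frac{1_{(X_t=v)}}{c_t(v)}.
\]
Under a $\pi$-policy, $\pi(v)L_\tau(v)$ is the time spent at $v$.

A \emph{constraint} is a set $\C$ of networks. We write $\V$ for the infimum of $\E\s$ over first-visit policies with values in $\C$, and $\Vs$ for the infimum over fixed networks in $\C$.

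\subsection{Heuristic for the optimal strategy}
Let $G$ be a triangle with vertices $a,x,v$, and suppose we want to spend as long as possible at $v$. Set $c(a,x)=\eps$ and $c(a,v)=\eps^3$. If the chain moves to $x$, set $c(x,v)=\eps^2$. If it moves to $v$, set $c(x,v)=0$.

In either case the edge by which $v$ is reached is much the heaviest edge at $v$. Each route therefore behaves as though it were the only one, and contributes the whole of the occupation predicted by \eqref{kac}. So the occupation of $v$ is doubled.

The route $(a,v,x)$ cannot be used in the same way at the same time, because the heavy edge $ax$ would drain $x$. We should thus expect to put the neighbours of each vertex in order, and to forbid routes through a later neighbour from using an earlier one.

\section{The candidate optimal payoff}

\subsection{Priority trees}
From now on a \emph{path} is self-avoiding. We write $\eta y$ for the path $\eta$ extended by the vertex $y$, and call it a \emph{child} of $\eta$. A path counts as an extension of itself.

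\begin{defn}
A \emph{priority tree} rooted at $a$ is a non-empty set $\T$ of paths from $a$, closed under taking initial segments, in which the children of each path can be ordered so that
\begin{equation}\label{prio}
\text{if $\eta y$ precedes $\eta y'$, then no extension of $\eta y'$ in $\T$ contains $y$.}
\end{equation}
Let $n_\T(v)$ be the number of paths in $\T$ which end at $v$, so that $n_\T(a)=1$. For $b\ne a$, define
\[
N(a,b):=\max_\T n_\T(b).
\]
\end{defn}

\begin{lem}\label{count}
\begin{itemize}
\item[(i)] Distinct paths in a priority tree have distinct vertex sets. Hence $|\T|\le2^{n-1}$ and $N(a,b)\le2^{n-2}$. Both bounds are attained on the complete graph.
\item[(ii)] $N(a,b)$ is at least the number of chordless paths from $a$ to $b$. It is at most the number of all paths from $a$ to $b$, and so at most $2^{|E|-n+1}$.
\item[(iii)] If $G$ is obtained by subdividing every edge of a simple graph containing $a$ and $b$, then $N(a,b)$ is the number of paths from $a$ to $b$.
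\item[(iv)] $N(a,b)=1$ if and only if there is just one path from $a$ to $b$.
\end{itemize}
\end{lem}

\begin{proof}
(i) If neither of two paths extends the other, then they separate at some point, and \eqref{prio} gives a vertex which lies on only one of them. On the complete graph, number the vertices from $a$ to $b$ and take all increasing paths, with children in increasing order.

(ii) The chordless paths from $a$ satisfy \eqref{prio} for any ordering. The edge sets of the paths from $a$ to $b$ lie in a single coset of the cycle space over $\mathbb F_2$, which has dimension $|E|-n+1$.

(iii) Every path from $a$ to $b$ is then chordless.

(iv) If there are two paths, then there are two which separate once, at $x$ say, and rejoin for good. At most one of the two successors of $x$ lies on both paths. Placing that one second gives a priority tree.
\end{proof}

\subsection{The policy associated with a tree}
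A \emph{ranking} of $\T$ is a function $r:\T\to\{0,1,2,\dots\}$ which vanishes at the root and satisfies:
\begin{itemize}
\item[(R1)] $r(\eta y)>r(\eta)$;
\item[(R2)] if $\eta y,\eta'y\in\T$ and $\eta'$ is a proper initial segment of $\eta$, then $r(\eta'y)>r(\eta y)$.
\end{itemize}
Every priority tree has a ranking: number its paths depth first, taking children in order. To check (R2), let $\eta'z$ be the child of $\eta'$ which $\eta$ extends. Since $\eta y$ contains $y$, \eqref{prio} shows that $\eta'y$ comes after $\eta'z$. It is therefore numbered after every extension of $\eta'z$.

Fix a ranking and $\eps\in(0,1)$. The following rule applies for as long as the jumps of $X$ trace out a path $\eta\in\T$.

\medskip
\noindent\textbf{Tree rule.} \emph{On arriving at the last vertex $x$ of $\eta$, set $c(x,y)=\eps^{r(\eta y)}$ whenever $\eta y\in\T$. Set the other undecided edges at $x$ to $0$.}
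\medskip

Suppose that $X$ has traced out $\eta=(x_0,\dots,x_k)$. Let $\kappa_j$ be the conductance of $x_{j-1}x_j$, and let $\hat c(x):=c(x)-c(x,x)$. By (R1) and (R2), every other edge at $x_j$ has conductance at most $\eps\kappa_j$. Thus
\begin{equation}\label{dom}
\kappa_j\le\hat c(x_j)\le(1+n\eps)\kappa_j\qquad(1\le j\le k).
\end{equation}

\begin{lem}\label{attain}
For every priority tree $\T$ rooted at $a$ and every $\pi$, there are first-visit $\pi$-policies for which $\pi(a)\E L_{T_a^+}\to n_\T$.
\end{lem}

\begin{proof}
Take $\eps\le\min_x\pi(x)/n$ and follow the tree rule. At the first jump which does not follow $\T$, set all undecided edges to $0$. Choose the loops so that $c_t(x)=\pi(x)$ throughout.

Let $\eta=(x_0,\dots,x_k)\in\T$ with $k\ge1$. The probability that $X$ leaves $a$ at its first step and then traces out $\eta$ is
\[
P_\eta=\frac{\kappa_1}{\pi(a)}\prod_{j=1}^{k-1}\frac{\kappa_{j+1}}{\hat c(x_j)}
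=\frac{\kappa_k}{\pi(a)}\prod_{j=1}^{k-1}\frac{\kappa_j}{\hat c(x_j)}\le\frac{\kappa_k}{\pi(a)}.
\]
The ensuing stay at $x_k$ has mean local time $1/\hat c(x_k)$. So $\eta$ contributes $\prod_{j=1}^k\kappa_j/\hat c(x_j)$ to $\pi(a)\E L_{T_a^+}(x_k)$, and this tends to $1$ as $\eps\to0$ by \eqref{dom}.

If the next jump does not follow $\T$, then it goes to some $x_i$ with $i<k$, and the network is fixed from then on. By \eqref{green}, the mean local time at any vertex during the rest of the excursion is at most
\[
R(x_i,a)\le\sum_{j=1}^i\kappa_j^{-1}\le n\eps/\kappa_k.
\]
Multiplying by $\pi(a)P_\eta$ and summing over $\eta$, we see that these remainders contribute at most $|\T|n\eps$.
\end{proof}

\section{The dynamic solution}

We now show that no monotone policy can do better than a mixture of the policies of Section 3. For $x\in W\subseteq V$, let $\K(W,x)$ be the convex cone generated by the vectors $n_\T$, where $\T$ ranges over the priority trees rooted at $x$ whose paths lie in $W$.

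\begin{prop}\label{cone}
Take a monotone policy started at $x\in W$. Let $\tau$ be a stopping time such that $X_t\in W$ for all $t<\tau$ and $\E L_\tau(x)<\infty$. Then $\E L_\tau\in\K(W,x)$.
\end{prop}

\begin{proof}
The cone is finitely generated, hence closed, and each $\ell$ in it satisfies $\ell(v)\le2^n\ell(x)$. By monotone convergence we may therefore assume that $\tau$ is bounded, so that all expectations are finite sums. We use induction on $|W|$. The argument covers $|W|=1$ as well, the set $Y$ below being then empty.

Cut the time interval $[0,\tau)$ at the visits to $x$ and condition on the past at each visit. This writes $\E L_\tau$ as a non-negative combination of vectors of the same type, for policies stopped no later than their return to $x$. So we may assume that $1\le\tau\le T_x^+$.

\smallskip
\noindent\emph{1. The first step.} Set $W'=W\setminus\{x\}$. For $y\in W'$ let $\lambda(y):=c_0(x,y)$, and let $Y:=\{y\in W':\lambda(y)>0\}$. If $X_1\notin W'$ then $\tau=1$. Hence
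\begin{equation}\label{step}
c_0(x)\,\E L_\tau=1_{\{x\}}+\sum_{y\in Y}\lambda(y)\ell_y,\qquad\text{where }\ell_y:=\E[L_\tau-L_1\mid X_1=y].
\end{equation}
By the inductive hypothesis,
\[
\ell_y=\sum_\U\mu_y(\U)\,n_\U
\]
for some weights $\mu_y(\U)\ge0$ on the priority trees $\U$ in $W'$ rooted at $y$.

\smallskip
\noindent\emph{2. A constraint on the weights.} Symmetry and monotonicity give $c_t(z,x)\ge\lambda(z)$ for all $t$ and all $z\in W'$. Therefore
\begin{align*}
\sum_{z\in W'}\lambda(z)\ell_y(z)
&\le\E\Big[\sum_{1\le t<\tau}\frac{c_t(X_t,x)}{c_t(X_t)}\,\Big|\,X_1=y\Big]\\
&=\E\Big[\sum_{1\le t<\tau}1_{(X_{t+1}=x)}\,\Big|\,X_1=y\Big]\le1.
\end{align*}
Let $V(\U)$ be the set of vertices on the paths of $\U$, and put $\lambda(\U):=\sum_{z\in V(\U)}\lambda(z)$. Since $n_\U\ge1$ on $V(\U)$, we obtain
\begin{equation}\label{mass}
\sum_\U\mu_y(\U)\lambda(\U)\le1\qquad(y\in Y).
\end{equation}

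\smallskip
\noindent\emph{3. A random priority tree.} For each $y\in Y$, let $\U_y$ equal $\U$ with probability $\mu_y(\U)\lambda(\U)$, and leave it undefined with the remaining probability. This is possible by \eqref{mass}. Independently of these choices, let $(\xi_y)_{y\in Y}$ be independent exponential variables with rates $\lambda(y)$.

We \emph{keep} $\U_y$ if it is defined and $\xi_y$ is the smallest of the $\xi_z$ with $z\in Y\cap V(\U_y)$. Let $\T$ consist of the path $(x)$ together with all paths of the kept trees, each prefixed by $x$.

Order the children of $(x)$ by increasing $\xi_y$. If $\U_y$ and $\U_{y'}$ are both kept and $\xi_y<\xi_{y'}$, then $y\notin V(\U_{y'})$. So \eqref{prio} holds at the root. It is inherited elsewhere, and thus $\T$ is a priority tree in $W$.

The probability that $\U_y$ equals $\U$ and is kept is
\[
\mu_y(\U)\lambda(\U)\cdot\frac{\lambda(y)}{\lambda(\U)}=\lambda(y)\mu_y(\U).
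\]
It follows that the mean of $n_\T$ is the right-hand side of \eqref{step}. Hence $\E L_\tau\in\K(W,x)$, as required.
\end{proof}

This leads to the main theorem.

\begin{thm}\label{main}
Let $G$ be a finite connected graph and let $a\in V$. Below, $\T$ ranges over the priority trees rooted at $a$.
\begin{itemize}
\item[(i)] For every monotone policy started at $a$, every stopping time $\tau$ and every $b\ne a$,
\begin{equation}\label{key}
\E L_\tau(b)\le N(a,b)\,\E L_\tau(a).
\end{equation}
The constant is best possible, even among first-visit $\pi$-policies for any given $\pi$.
\item[(ii)] For every $\pi$ and every $f:V\to\mathbb R$,
\[
\inf\,\E\sum_{t<T_a^+}f(X_t)=\frac1{\pi(a)}\min_\T\sum_v\pi(v)f(v)\,n_\T(v).
\]
The infimum may be taken over either first-visit or monotone $\pi$-policies.
\item[(iii)] If these policies may be drawn at random, then the closure of the set of vectors $\pi(a)\E L_{T_a^+}$ is the convex hull of the $n_\T$.
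\end{itemize}
\end{thm}

\begin{proof}
If $\E L_\tau(a)$ is infinite then \eqref{key} is trivial. Otherwise Proposition \ref{cone} gives $\E L_\tau=\sum_\T\mu(\T)n_\T$ with $\mu\ge0$. Evaluating at $a$ shows that $\sum_\T\mu(\T)=\E L_\tau(a)$, and \eqref{key} follows.

For a $\pi$-policy we have $L_{T_a^+}(a)=1/\pi(a)$. So $\pi(a)\E L_{T_a^+}$ lies in the convex hull of the $n_\T$. By Lemma \ref{attain}, each $n_\T$ is a limit of such vectors for first-visit $\pi$-policies. This proves the remaining assertions.
\end{proof}

\begin{rem}\label{rec}
The minimum in (ii) is $\Phi(V,a)$, where
\[
\Phi(W,x)=\pi(x)f(x)+\min\sum_{j=1}^k\Phi\big(W\setminus\{x,y_1,\dots,y_{j-1}\},\,y_j\big).
\]
The minimum is over all sequences $y_1,\dots,y_k$ of distinct neighbours of $x$ in $W$, including the empty one. No conductances appear in this recursion. Taking $\pi f=-1_{\{b\}}$ gives $\Phi(V,a)=-N(a,b)$.
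\end{rem}

\begin{rem}
Let $G$ be complete and $\pi$ uniform, so that every transition matrix used is symmetric. An irreducible fixed chain has mean return time $n$. By Theorem \ref{main} and Lemma \ref{count}, the supremum of the mean return time under first-visit control is exactly $2^{n-1}$.
\end{rem}

\section{The commute time}

\subsection{A weak link}
Fix distinct vertices $a,v$ of $G$. Form $G^+$ by adding two vertices $w,b$ and three edges $aw$, $wb$, $bv$. Given $\delta\in(0,1)$ and $H\ge2$, prescribe
\begin{equation}\label{con}
c(a,w)=c(w,b)=1,\qquad c(b,v)=\delta,\qquad c(w,w)=H-2,
\end{equation}
and leave all other conductances free. Thus $c(w)=H$, and the route through $w$ is slow when $H$ is large. We consider the commute time between $a$ and $b$. The quantities $n$ and $N(a,v)$ still refer to $G$.

\begin{lem}\label{weaklem}
\begin{itemize}
\item[(i)] $\V\ge2H\big(1-(N(a,v)+1)\delta\big)$.
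\item[(ii)] Let $\T$ be a priority tree in $G$, rooted at $a$, whose maximal paths all end at $v$. Put $N'=n_\T(v)$ and suppose that $\T$ has a ranking bounded by $\bar r$. If $0<\eps<1$ and $\delta\le\eps^{\bar r+1}$, then
\[
\V\le2H\big(1-(N'+1)\delta+3n^2N'\eps\delta\big)+(n+1)^22^{n+2}.
\]
\end{itemize}
\end{lem}

\begin{proof}
Take a first-visit policy with $\E\s<\infty$, and set $\ell_1=\E L_{T_b}$ and $\ell_2=\E[L_\s-L_{T_b}]$. On leg $i$ of the commute, the mean number of steps from $x$ to $y$ along a prescribed edge is $c(x,y)\ell_i(x)$.

Let $p$ be the probability that $b$ is first entered from $v$. Let $q$ be the probability that the last step of the commute is not from $w$. Counting the steps from $w$ which end each leg gives
\[
\ell_1(w)=1-p,\qquad\ell_2(w)=1-q.
\]
On each leg the numbers of entries to $w$ and exits from $w$ agree, so
\begin{equation}\label{two}
\ell_1(a)=2\ell_1(w)\le2,\qquad\ell_2(b)=2\ell_2(w)\le2.
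\end{equation}
The mean time spent at $w$ is $H(2-p-q)$.

(i) Apply Proposition \ref{cone} with $W=V\cup\{w\}$. No path from $a$ to $v$ in $W$ uses $w$, so
\[
p=\delta\ell_1(v)\le\delta N(a,v)\ell_1(a)\le2\delta N(a,v).
\]
A return to $a$ through $G$ requires a step from $b$ to $v$, so $q\le\delta\ell_2(b)\le2\delta$. This proves (i).

(ii) Put no loops except at $w$. Fix the edges of $G$ at $a$ by the tree rule, and continue with that rule when $X$ first enters $V\setminus\{a\}$. As soon as $X$ hits $b$, or makes a step from $V\setminus\{a\}$ which does not follow $\T$, set all undecided edges to $1$. The network changes only boundedly many times, and $\E\s<\infty$.

The route through $w$ has conductance $\frac12$, and the edges of $G$ at $a$ have total conductance at most $n\eps$. So $X$ enters $V\setminus\{a\}$ before $T_b$, along a given edge of conductance $\kappa_1$, with probability at least $\kappa_1/(\frac12+n\eps)$.

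Since $\delta\le\eps^{\bar r+1}$, the bounds \eqref{dom} still hold at $v$. Hence each $(x_0,\dots,x_k)\in\T$ which ends at $v$ is traced out, and followed by a step to $b$, with probability at least
\[
\frac{\delta}{\frac12+n\eps}\prod_{j=1}^k\frac{\kappa_j}{\hat c(x_j)}\ge2\delta(1-2n^2\eps).
\]
These events are disjoint, so $p\ge2\delta N'(1-2n^2\eps)$.

The network is fixed by time $T_b$. The path of $\T$ traced out has an extension in $\T$ which ends at $v$, and every edge of this extension has conductance at least $\eps^{\bar r}$. So the resistance $R_G$ between $a$ and $v$ within $G$ is at most $n\eps^{-\bar r}$. The two routes from $b$ to $a$ are in parallel, and therefore
\[
q=\E\,\frac{2}{2+\delta^{-1}+R_G}\ge2\delta\big(1-\delta(2+n\eps^{-\bar r})\big)\ge2\delta(1-n^2\eps).
\]

Finally, apply \eqref{key} in $G^+$ to each leg. By Lemma \ref{count}(i) and \eqref{two}, $\ell_1(x)+\ell_2(x)\le2^{n+2}$ for every $x$. There are $n+1$ vertices other than $w$, and each has $c_t(x)\le n+1$. So the mean time spent away from $w$ is at most $(n+1)^22^{n+2}$, and (ii) follows.
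\end{proof}

\begin{thm}\label{weak}
Fix $G$, $a$ and $v$, and impose \eqref{con} on $G^+$. As $\delta\to0$ and $\delta H\to\infty$,
\[
\V=2H\big(1-(N(a,v)+1)\delta+o(\delta)\big),\qquad\Vs=2H\big(1-2\delta+o(\delta)\big).
\]
\end{thm}

\begin{proof}
Take a priority tree attaining $N(a,v)$ and retain only the initial segments of its paths to $v$. Lemma \ref{weaklem}, with $\eps=\delta^{1/(\bar r+1)}$, gives the first formula.

In any fixed network the component of $a$ has mass at least $H$, and $R(a,b)\ge2/(1+2\delta)$. Unit conductances on $G$ give mass $H+O(1)$ and resistance $2/(1+2\delta)+O(\delta^2)$. The second formula now follows from the commute time identity.
\end{proof}

\subsection{Complexity}
We use two results from \cite[Theorems 8.9 and 7.46]{Sip}. The first is that deciding the truth of a quantified Boolean formula $Q_1\xi_1\cdots Q_l\xi_l\,\psi$ is PSPACE-complete; as usual, $\psi$ may be taken in 3-conjunctive normal form.

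The second is the standard reduction to the Hamiltonian path problem. From $\psi$ it constructs, in polynomial time, a directed graph $D$ with a source $s_1$, a sink $s_{l+1}$ and vertices $s_2,\dots,s_l$. Two arcs leave each of $s_1,\dots,s_l$, one for each value of the corresponding variable, and the following hold.
\begin{itemize}
\item[(H1)] Every Hamiltonian path from $s_1$ to $s_{l+1}$ visits the $s_i$ in order, and the arcs by which it leaves them form a satisfying assignment.
\item[(H2)] Every satisfying assignment $\xi$ arises from a Hamiltonian path $P_\xi$, and the part of $P_\xi$ up to $s_i$ depends only on $\xi_1,\dots,\xi_{i-1}$.
\end{itemize}
For (H2), visit each clause vertex from the gadget of the first variable which satisfies that clause.

\begin{thm}\label{hard}
Deciding whether $N(a,v)$ is at least a given integer is PSPACE-complete. Deciding whether $\V$ is at most a given rational is PSPACE-hard, even when the only constraints are four prescribed rational conductances. All numbers are written in binary.
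\end{thm}

\begin{proof}
The recursion in Remark \ref{rec} has depth at most $n$ and evaluates $N(a,v)$ in polynomial space.

For hardness, suppose that $D$ has $\nu$ vertices and that $\omega$ of the quantifiers are universal. Put $J=4\nu^2$, and build $G$ as follows.
\begin{itemize}
\item Replace each vertex $u$ of $D$ by a chain of $J$ four-cycles in series, running from $u^-$ to $u^+$. Each four-cycle is entered and left at opposite corners.
\item Replace each arc from $u$ to $u'$ by an edge from $u^+$ to $u'^-$. Subdivide this edge if $u=s_i$ and $Q_i$ is universal.
\end{itemize}
Take $a=s_1^-$, $v=s_{l+1}^+$ and $N_0=2^{J\nu+\omega}$.

A path from $a$ to $v$ either crosses a given chain or avoids its interior. Call the path \emph{full} if it crosses every chain. A full path which arrives at $u^-$ must cross the chain of $u$ at once. So full paths correspond to Hamiltonian paths of $D$, together with a choice of side in each of the $J\nu$ four-cycles. The number of other paths from $a$ to $v$ is at most
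\[
(2\nu)!\,2^{J(\nu-1)}<2^{J\nu}.
\]

\smallskip
\noindent\emph{1. Suppose that the formula is true.} Fix a winning strategy for the existential player, and take all full paths lying over the $P_\xi$, where $\xi$ ranges over the $2^\omega$ plays of this strategy. There are $N_0$ of them. Let $\T$ be the set of their initial segments.

By (H2), $\T$ branches only on entering a four-cycle or at a universal $s_i^+$. In both cases the two next vertices have degree two, and a path to $v$ which takes one of them never uses the other. So $\T$ is a priority tree and $N(a,v)\ge N_0$. Moreover (R2) is vacuous, so length is a ranking of $\T$.

\smallskip
\noindent\emph{2. Suppose that the formula is false.} Let $\T$ be any priority tree rooted at $a$. Two full paths in $\T$ cannot first separate along unsubdivided edges from some $u^+$ to $u'^-$ and $u''^-$. Indeed, both paths contain both of these vertices, contrary to \eqref{prio}.

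Now fix the sides of all the four-cycles. Any two full paths in $\T$ with these sides first separate at a universal $s_i^+$. By (H1), they give satisfying assignments which first differ at a universal variable. There are at most $2^\omega$ such assignments, and $2^\omega$ of them would form a winning strategy. Hence
\[
n_\T(v)<2^{J\nu}(2^\omega-1)+2^{J\nu}=N_0,
\]
and so $N(a,v)\le N_0-1$. This proves the first assertion.

\smallskip
\noindent\emph{3. The commute time.} Form $G^+$ with
\[
\eps=(12n^22^n)^{-1},\qquad\delta=\eps^{n+1},\qquad H=(n+1)^22^{n+3}/\delta.
\]
These numbers have polynomially many digits. If the formula is true, then Lemma \ref{weaklem}(ii), applied to the tree in part 1, gives $\V\le2H(1-(N_0+\frac12)\delta)$. If it is false, then Lemma \ref{weaklem}(i) gives $\V\ge2H(1-N_0\delta)$, which is larger.
\end{proof}

\subsection{How much can be gained}
We return to a general graph $G$, with vertices $a,b$ at distance $d\ge1$. Put $N^*=\max(N(a,b),N(b,a))$. Under a first-visit policy, $c(a)$ and $c(b)$ denote the values fixed at the first visits.

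\begin{lem}\label{carne}
Let $\theta>0$ and $\beta=1/\cosh\theta$. For every first-visit policy started at $a$,
\[
\E\Big[\beta^{T_b}\sqrt{c(a)/c(b)}\,;\,T_b<\infty\Big]\le2(1+\theta^{-1})^2e^{-\theta d}\sqrt{N(a,b)}.
\]
\end{lem}

\begin{proof}
Let $\phi(x)$ be $\theta$ times the distance from $a$ to $x$. Define two further first-visit policies by
\[
c^\pm_\gamma(x,y):=c_\gamma(x,y)e^{\pm(\phi(x)+\phi(y))}.
\]
If $p_\gamma$ is the transition matrix of $c_\gamma$, then that of $c^\pm_\gamma$ is
\[
p^\pm_\gamma(x,y)=p_\gamma(x,y)e^{\pm(\phi(y)-\phi(x))}/Z_\gamma^\pm(x),
\]
where $Z^\pm_\gamma(x)$ normalises the row. We have $Z^\pm_\gamma\le e^\theta$ and $Z_\gamma^+Z_\gamma^-\le\frac14(Z_\gamma^++Z_\gamma^-)^2\le\beta^{-2}$.

Let $\Gamma$ be the set of trajectories $\gamma=(x_0,\dots,x_t)$ from $a$ to $b$ which visit neither vertex in between. Rows are never changed once used, so the probabilities of $\gamma$ under the three policies are
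\[
P(\gamma)=\prod_{s<t}p_\gamma(x_s,x_{s+1}),\qquad P^\pm(\gamma)=\prod_{s<t}p^\pm_\gamma(x_s,x_{s+1}).
\]
By reversibility,
\[
Q(\gamma):=\prod_{s<t}p^-_\gamma(x_{s+1},x_s)=P^-(\gamma)\frac{c^-_\gamma(a)}{c^-_\gamma(b)}.
\]
Applying \eqref{key} to the policy $c^-$ with $\tau=T_a^+$ gives $\sum_\Gamma Q(\gamma)\le N(a,b)$. Also $\sum_\Gamma P^+(\gamma)\le1$.

On the other hand,
\[
P^+(\gamma)Q(\gamma)=\frac{P(\gamma)^2\,e^{2\theta d}\,c(a)/c_\gamma(b)}{\prod_{s=0}^{t-1}Z_\gamma^+(x_s)\prod_{s=1}^{t}Z_\gamma^-(x_s)}
\ge P(\gamma)^2\frac{c(a)}{c_\gamma(b)}e^{2\theta(d-1)}\beta^{2(t-1)}.
\]
So the Cauchy--Schwarz inequality yields
\[
\E\Big[\beta^{T_b}\sqrt{c(a)/c(b)}\,;\,T_b<T_a^+\Big]\le\beta e^{-\theta(d-1)}\sqrt{N(a,b)}.
\]
Now decompose according to the time $s$ of the last visit to $a$ before $T_b$, and apply this bound to the policy conditioned on the past at time $s$. Summing over $s$ multiplies the right-hand side by at most $1/(1-\beta)$. Since
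\[
\frac{\beta e^\theta}{1-\beta}=\frac{2}{(1-e^{-\theta})^2}\le2(1+\theta^{-1})^2,
\]
the result follows.
\end{proof}

\begin{thm}\label{gain}
\begin{itemize}
\item[(i)] Without constraints, $\Vs=2d^2$ and
\[
\V\ge\frac{2d^2}{\log(64N^*d^4)}.
\]
\item[(ii)] Let $\alpha>0$, and let $\C$ be any constraint such that $c(a)\ge\alpha\,m(c)$ for all $c\in\C$. Then
\[
\V\ge\frac{\alpha}{N(a,b)}\,\Vs\ge\alpha\,2^{2-n}\,\Vs.
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) The value of $\Vs$ is standard. Dirichlet's principle, applied on the component of $a$ to the distance from $a$ divided by $d$, shows that every commute time is at least $2d^2$. Unit conductances on a shortest path attain this.

For a first-visit policy with $\E\s<\infty$, apply Lemma \ref{carne} to the return leg, conditionally on the past at $T_b$. Then apply it to the outward leg. The ratios of $c(a)$ and $c(b)$ cancel, and for $\theta\ge1/d$ we get
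\[
\E\beta^\s\le4(1+\theta^{-1})^4N^*e^{-2\theta d}\le e^{\Lambda-2\theta d},\qquad\text{where }\Lambda:=\log(64N^*d^4).
\]
Jensen's inequality and the bound $\log\cosh\theta\le\theta^2/2$ give $\frac12\theta^2\,\E\s\ge2\theta d-\Lambda$. Take $\theta=\Lambda/d$.

(ii) Take a first-visit policy with values in $\C$ and $\E\s<\infty$. Modify it by keeping the network $c=c_{T_b}$ from time $T_b$ onwards. This network belongs to $\C$ and connects $a$ to $b$.

For the modified policy, \eqref{green} gives $\E L_\s(b)=\E R_c(a,b)$, while $L_\s(a)\le T_b/c(a)$. Since $c(a)$ is fixed at time $0$, \eqref{key} shows that
\[
\Vs\le\E\big[m(c)R_c(a,b)\big]\le\frac{c(a)}{\alpha}\,\E R_c(a,b)\le\frac{N(a,b)}{\alpha}\,\E T_b.
\]
The modification does not affect $T_b$, so (ii) follows.
\end{proof}

By Lemma \ref{count}(ii), the unconstrained gain on a graph with $k$ independent cycles is therefore $O(k+\log2d)$.

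\subsection{Sharpness}
The policies of Section 3 work through rare events. To shorten a commute we need one which climbs towards small conductances with high probability.

Let $h\ge1$ be an integer and put $M=18h$. Suppose that the graph contains a clique $Q$ on $4M+1$ vertices, with a distinguished vertex $o$. Every vertex of $Q$ is joined to a vertex $w\notin Q$ with conductance $2^{1-h}$. The only other edge leaving $Q$ is the \emph{outer edge} at $o$, of conductance $1$. There are no loops, the conductances outside $Q$ are fixed, and $X$ starts outside $Q$.

Call a step from $Q$ into $Q\cup\{w\}$ a \emph{pump step}. Let $\zeta$ be the first time at which $X$ has either crossed an edge between $Q$ and $w$, in either direction, or made $M$ pump steps.

\medskip
\noindent\textbf{Pump rule.} \emph{Give $o$ depth $0$. Before $\zeta$, at the first visit to a vertex $x$ of depth $j<h$, choose four vertices of $Q$ which have no depth yet. Give them depth $j+1$ and join them to $x$ with conductance $2^{-j-1}$. Set the other undecided edges at each visited vertex to $0$. At time $\zeta$, set all undecided edges to $0$.}
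\medskip

At most $M$ vertices of $Q$ are visited before $\zeta$, so there are always enough vertices to choose from.

\begin{lem}\label{pump}
Under the pump rule:
\begin{itemize}
\item[(i)] the event $B$ that $X$ makes $M$ pump steps by time $\zeta$, none of them into $w$, has probability at most $2^{-h}$;
\item[(ii)] the mean number of steps out of $o$ along the outer edge, up to time $\zeta$, is at most $M/2$;
\item[(iii)] in the final network, $c(x)\le5$ and $c(x)R(x,o)\le10$ for every $x\in Q$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Assign depth $h+1$ to $w$, and let $D_i$ be the depth after the $i$th pump step, with $D_0=0$. Given the past, a pump step increases the depth with probability at least $\frac23$, and otherwise decreases it by one. So the mean of $2^{-D_i/2}$, on the event that $i$ pump steps are made by time $\zeta$, is at most
\[
\big(\tfrac23\,2^{-1/2}+\tfrac13\,2^{1/2}\big)^i=(8/9)^{i/2}.
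\]
On $B$ we have $D_M\le h$. Hence $\P(B)\le2^{h/2}(8/9)^{9h}\le2^{-h}$.

(ii) At $o$, a pump step is at least twice as likely as a step along the outer edge.

(iii) A vertex of depth $j$ has $c(x)\le5\cdot2^{-j}$ and $R(x,o)\le2^{j+1}$. A vertex with no depth has $c(x)=2^{1-h}$ and, by way of $w$, $R(x,o)\le2^h$.
\end{proof}

\begin{thm}\label{sharp}
\begin{itemize}
\item[(i)] There is an absolute constant $C$ with the following property. For all integers $1\le k\le d\le2^k$, there is a graph with vertices $a,b$ at distance $d$ such that $\log(64N^*d^4)\le Ck$ and, without constraints, $\V\le Cd^2/k$.
\item[(ii)] For every integer $h\ge1$ there is a graph on $n=72h+3$ vertices, with each conductance constrained to an interval, such that Theorem \ref{gain}(ii) applies with $\alpha=n^{-2}$ and
\[
\V\le21n,\qquad\Vs\ge2^h/n.
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) Take $h=8k$ and $w=a$. Add a path $u_0,\dots,u_{2d}$ with $u_0=a$, $u_d=b$ and $u_{2d}=o$. A path between $a$ and $b$ either is $u_0,\dots,u_d$, or has vertex set $\{a,u_d,\dots,u_{2d}\}$ together with a subset of $Q$. By Lemma \ref{count}(i), $N^*\le1+2^{|Q|}$. This gives the first bound.

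Put $\varrho=2^{k/d}\in(1,2]$, set $c(u_{i-1},u_i)=\varrho^{i-2d}$, and use the pump rule. For the birth and death chain on the $u_i$, the mean time from $u_{i-1}$ to $u_i$ is at most $(\varrho+1)/(\varrho-1)\le5d/k$. So Lemma \ref{pump}(ii) gives
\[
\E\zeta\le M+1+2d\cdot\frac{5d}{k}+\frac M2\Big(1+\frac{5d}k\Big)=O(d^2/k).
\]

If the step at time $\zeta$ is from $Q$ into $a$, then $X$ has already passed through $b$, and $\s\le\zeta$. Otherwise either $B$ occurs or that step is from $a$ into $Q$. Since $c(a)\ge4^{-k}$, these two possibilities have total probability at most
\[
2^{-h}+|Q|\,2^{1-h}4^k\,\E\zeta=O(d^24^k2^{-h}).
\]
In the final network, any two of the $u_i$ are at resistance at most $2d4^k$, and $c(u_i)=O(1)$. By Lemma \ref{pump}(iii) and the second bound in \eqref{hit}, the mean time to hit $a$ or to hit $b$ is $O(d^24^k)$ from any vertex. As $d\le2^k$,
\[
\E\s\le\E\zeta+O(d^416^k2^{-8k})=O(d^2/k).
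\]

(ii) Take $w=b$, and let the outer edge join $o$ to $a$, so that $n=|Q|+2$. Prescribe the conductances of the edges leaving $Q$ as in the pump construction, forbid loops, and restrict the conductances within $Q$ to $[0,1]$. Then $c(a)=1$ and $m(c)\le n^2$.

In a fixed network, the component of $a$ has mass at least $2$ and $R(a,b)\ge1/c(b)\ge2^{h-1}/n$. So $\Vs\ge2^h/n$.

Now use the pump rule. By Lemma \ref{pump}(ii), $\E\zeta\le2M+1\le n$. Outside $B$ we have $T_b=\zeta$. The final network has mass at most $6n$, and each vertex of $Q$ is at resistance at most $2^{h-1}$ from $b$. So, by \eqref{hit},
\[
\E[T_b-\zeta]\le2^{-h}\cdot6n\cdot2^{h-1}=3n.
\]
Finally, $c(x)R(x,a)\le15$ for $x\in Q$, and $c(b)R(b,a)\le2|Q|$. By \eqref{hit}, the return leg takes mean time at most $17n$. Hence $\E\s\le21n$.
\end{proof}

\section{Concluding remarks and further problems}

By Theorem \ref{main}, the freedom to increase conductances at any time is worth no more in Problem \ref{P2} than the freedom to choose them once. Nor does the controller need to know more than the self-avoiding path traced out so far. Theorem \ref{hard} shows that choosing between such paths is nevertheless hard, and that Problem \ref{P1} has no polynomial-time solution unless $\mathrm P=\mathrm{PSPACE}$.

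Our proof of hardness uses prescribed conductances, and we do not know the complexity of the unconstrained commute problem. Theorem \ref{sharp}(i) shows that Theorem \ref{gain}(i) has the right order on certain graphs when the gain is at least of order $\log d$. It does not identify the gain on a given graph. The best exponential rate in Theorem \ref{sharp}(ii) is also open.

Lemma \ref{count}(iii) suggests that, for a diffusion on a metric graph with its drift chosen at first visits, the sharp constant in \eqref{key} is the number of self-avoiding paths. We have not proved this.

\end{document}
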